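# Critical Switching Rates for Hybrid Stochastic Heat Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic heat equation on $\mathbb R^d$, $d\ge3$, with multiplicative Gaussian noise that is white in time, mollified in space, and modulated by a finite Markov chain. For nonnegative compactly supported data, we show that the noise lowers the sample Lyapunov exponent of the total mass if and only if the moment of order $1+2/d$ of the normalized mass grows exponentially. We then determine when this happens at every switching rate, at no rate, and at slow but not fast rates. For two modes, the last case has a unique critical rate. When a supercritical mode rarely interrupts a subcritical one, the critical rate converges to the $(1+2/d)$th moment Lyapunov exponent of the supercritical mode. Below this limit the stabilizing effect obeys a power law whose exponent varies continuously with the switching rate.

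## 1 Introduction

That noise can stabilize an unstable system is classical for ordinary differential equations, e.g., Arnold et al. [3], and is known for heat equations, e.g., Kwiecińska [15] and Caraballo et al. [6]. For hybrid systems, whose coefficients follow a Markov chain (see the monograph [19]), one also wants to know the role of the switching. Already for planar linear systems, stability can change repeatedly as the switching rate increases [17].

Bao, Mao and Yuan [4] computed the sample and moment Lyapunov exponents of a hybrid heat equation on a bounded domain, with noise that is constant in space. There the modes commute. The sample exponent is the stationary average of the exponents of the modes, and the switching rate appears only in the moment exponents. For noise that varies in space, even the one-mode equation on $\mathbb R^d$, $d\ge3$, has a phase transition [21]: the noise has no effect on the sample exponent unless its intensity exceeds a threshold $b_c$. One may therefore ask what happens when a Markov chain moves the intensity back and forth across $b_c$.

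In this paper we answer this question for the total mass of nonnegative solutions. Let $\sigma\ge0$ be the amount by which the noise lowers the sample exponent. Suppose that the intensity is not constant, with stationary mean $\bar b$ and maximum $b_{\max}$. We prove the following.

- If $b_{\max}\le b_c$, then $\sigma=0$ at every switching rate. If $\bar b\ge b_c$, then $\sigma>0$ at every rate. This includes $\bar b=b_c$, where the noise in the averaged equation has no stabilizing effect.
- If $\bar b<b_c<b_{\max}$, then $\sigma>0$ for slow switching, whereas $\sigma$ is exactly zero for all sufficiently fast switching. For two modes, and more generally for chains that resample from their stationary law, there is a single critical rate.
- For two modes on opposite sides of $b_c$, let the supercritical one be active a fraction $\varepsilon\to0$ of the time. Then the critical rate tends to its moment Lyapunov exponent of order $1+2/d$. At lower rates $\sigma=\varepsilon^{\zeta+o(1)}$, and we identify $\zeta$, which takes every value in $(1,\infty)$.

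Thus the moment exponents of one mode determine both the onset and the order of almost sure stabilization.

The closest earlier results concern directed polymers without switching. On the lattice, Junk and Lacoin [12, 13] proved that the transition is sharp and that the critical moment has order $1+2/d$. Their argument was carried to continuous space in [10]; see [25] for the near-critical regime. Junk [11] proved point-to-point moment bounds and stability under small drifts. Theorem 4.1 and Lemma 5.1 below are counterparts of these results, and we claim no novelty for their one-mode content. Viveros [24] found a threshold and exponents of the same form as those in Section 6, for independent environments with a prescribed heavy tail. In our equation the heavy tail is generated by the holding times, and each mode acts on all of space at once, as in the layered models of McCoy and Wu [20]. To our knowledge, the dependence of the transition on the switching rate has not been determined before.

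The rest of the paper is arranged as follows. Section 2 introduces the equation. Section 3 gives formulae for the first two derivatives of its moments with respect to the noise intensity. Section 4 relates the sample and moment exponents. Section 5 contains the main theorem on switching rates, and Section 6 treats rare bursts of noise, with an example.

## 2 Preliminaries

Throughout, $d\ge3$ and $p_d:=1+2/d$. Let $\xi$ be a space-time white noise, and let $\rho\ge0$ be smooth and compactly supported on $\mathbb R^d$, with $\int\rho^2=1$. The noise $\dot W(t,x):=\int\rho(x-y)\xi(t,y)\,dy$ has spatial covariance
$$R(x-x')=\int\rho(x-y)\rho(x'-y)\,dy,\qquad 0\le R\le R(0)=1 .$$

Let $r(t)$ be a stationary Markov chain on $\mathbb S=\{1,\dots,N\}$, independent of $\xi$, with irreducible generator $\theta\Gamma$ and stationary law $\pi$. We call $\theta>0$ the *switching rate*. We write $E$ for expectation over $\xi$ alone, $\mathbb E$ for the full expectation, and $\mathbb E_i:=\mathbb E(\,\cdot\mid r(0)=i)$.

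We consider the Itô equation
$$\frac{\partial u}{\partial t}=\frac12\Delta u+\alpha(r(t))u+\beta(r(t))u\,\dot W(t,x),\qquad u(0,\cdot)=u^0, \tag{2.1}$$
where $\alpha,\beta:\mathbb S\to\mathbb R$, and $u^0$ is a deterministic, bounded, compactly supported probability density. Put
$$b_i:=\beta(i)^2,\qquad \bar b:=\sum_i\pi_ib_i,\qquad b_{\max}:=\max_ib_i,\qquad \bar\alpha:=\sum_i\pi_i\alpha(i).$$
Given $r$, the sign of $\beta$ can be absorbed into $\xi$, so we take $\beta\ge0$.

Fix a large number $B$. A *profile* is a measurable function $b:\mathbb R_+\to[0,B]$. For a continuous path $X$, set
$$\mathcal E_{s,t}(X):=\exp\Big\{\int_s^t\!\!\int\sqrt{b(w)}\,\rho(X_w-y)\,\xi(dw,dy)-\frac12\int_s^tb(w)\,dw\Big\}.$$
Let $Z^\nu_{s,t}$ be the average of $\mathcal E_{s,t}$ over Brownian paths having law $\nu$ at time $s$, and let $Z^x_{s,t}:=Z^{\delta_x}_{s,t}$. Quantities for the hybrid equation are obtained by inserting the random profile $b^r(t):=b_{r(t)}$.

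The Feynman–Kac formula [5, 21], applied between the jumps of $r$, gives for the mild solution of (2.1)
$$\|u(t)\|_{L^1}=\exp\Big\{\int_0^t\alpha(r(s))\,ds\Big\}Z_t,\qquad Z_t:=Z^{u^0}_{0,t}.$$
The normalized mass $Z_t$ is a continuous positive martingale of mean one.

**Definition 2.1.** The sample Lyapunov exponent is
$$\lambda:=\lim_{t\to\infty}\frac1t\log\|u(t)\|_{L^1}=:\bar\alpha-\sigma .$$
The $p$th moment Lyapunov exponent of the normalized mass is
$$\gamma(p):=\lim_{t\to\infty}\frac1t\log\mathbb EZ_t^p,\qquad p\ge1 .$$
For the one-mode equation with $\beta^2=v$, we write $\sigma_v$ and $\gamma_v(p)$.

These limits exist by Theorem 3.1. Since $\lambda=\bar\alpha$ in the absence of noise, the noise can stabilize an unstable equation precisely when $\sigma>0$.

Constants $c,C>0$ may depend on $d,\rho,p,B$ and on parameters that have been fixed, but not on the profile or the time horizon. We write $g_t$ for the heat kernel. If $Q$ runs over a lattice partition of $\mathbb R^n$ into cubes, and the kernel $k$ is dominated by a multiple of a Gaussian, then every finite measure $\mu$ satisfies
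$$\iint k(x-y)\,\mu(dx)\mu(dy)\le C\sum_Q\mu(Q)^2. \tag{2.2}$$
This follows from $2\mu(Q)\mu(Q')\le\mu(Q)^2+\mu(Q')^2$. In $\mathbb R^d$ we choose the cubes so small that also
$$\iint R(x-y)\,\mu(dx)\mu(dy)\ge\frac12\sum_Q\mu(Q)^2. \tag{2.3}$$

## 3 Moment Formulae for Hybrid Stochastic Heat Equations

Let $\mathsf Q$ be a probability measure on continuous paths over $[0,T]$, and put $Z:=\int\mathcal E_{0,T}\,d\mathsf Q$. Let $\langle\cdot\rangle$ denote the average over independent paths $X^1,X^2,\dots$ of law $Z^{-1}\mathcal E_{0,T}\,d\mathsf Q$. For $p>1$, a bounded symmetric function $F(X^1,X^2)$ and a bounded function $h$, set
$$[F]_b:=E(Z^p\langle F\rangle),\qquad \Phi(b):=EZ^p,\qquad \kappa:=\tfrac12p(p-1),$$
$$R_s:=R(X^1_s-X^2_s),\qquad S_h:=\int_0^Th(s)R_s\,ds,\qquad \Phi_s:=\kappa[R_s].$$
We write $D_h$ for the derivative with respect to $b$ in the direction $h$.

**Lemma 3.1.**

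1. We have $D_h\Phi=\int_0^Th(s)\Phi_s\,ds$ and $0\le\Phi_s\le\kappa\Phi$. In particular, $\Phi$ is nondecreasing in $b$. If $F\ge0$ and $b,b+h$ are profiles, then $[F]_{b+h}\le e^{C\|h\|_{L^1}}[F]_b$.
2. The function $\log\Phi$ is convex in $b$, and $D_h^2\Phi\ge c[S_h^2]$.
3. If $p\le2$ and $h,k\ge0$, then $D_hD_k\Phi\ge0$.
4. We have $0\le-E\log Z\le(2\kappa)^{-1}\log\Phi$.

**Remark 3.1.** Part (1) is Kahane's interpolation [14]. An analogue of (2) for mutual information appears in [23], and a convexity in the inverse temperature appears in [25]. Part (4) is a consequence of Chen's theorem [8]; see also [18].

*Proof.* Suppose first that $\mathsf Q$ is supported on finitely many paths $x_j$, and put $w_j=\mathsf Q(\{x_j\})\mathcal E_{0,T}(x_j)$. The variables $\log w_j$ are Gaussian with covariance $S_b(x_j,x_k)$, which is linear in $b$. Gaussian integration by parts gives
$$D_hE\,G(w)=\frac12\sum_{j,k}S_h(x_j,x_k)\,E\big(w_jw_k\,\partial_j\partial_kG(w)\big).$$
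Take $G=Z^{p-2}\sum_{j,k}F(x_j,x_k)w_jw_k$, and write $F_{12}=F(X^1,X^2)$, and so on. We obtain
$$D_h[F]=E\big(Z^p\mathcal B(F,S_h)\big), \tag{3.1}$$
where
$$\mathcal B(F,S):=\langle F_{12}S_{12}\rangle+2(p-2)\langle F_{12}S_{13}\rangle+\tfrac12(p-2)(p-3)\langle F\rangle\langle S\rangle .$$
For general $\mathsf Q$, apply the integrated form of (3.1) to the empirical measures of independent samples from $\mathsf Q$. All positive and negative moments of $Z$ are bounded along this sequence by Jensen's inequality, so the law of large numbers allows us to pass to the limit.

(1) Use $\mathcal B(1,S)=\kappa\langle S\rangle$ and $|S_h|\le\|h\|_{L^1}$. The latter gives $|D_h[F]|\le C\|h\|_{L^1}[F]$ for $F\ge0$.

(2) Decompose $S_h=m+f(X^1)+f(X^2)+e(X^1,X^2)$, where $m=\langle S_h\rangle$, $\langle f\rangle=0$, and $e$ has mean zero in each variable. Then
$$\langle S_h^2\rangle=m^2+2\langle f^2\rangle+\langle e^2\rangle,\qquad \mathcal B(S_h,S_h)=\kappa m^2+2(p-1)\langle f^2\rangle+\langle e^2\rangle .$$
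Since $D_h^2\Phi=\kappa E(Z^p\mathcal B(S_h,S_h))$, the second assertion follows. The first follows from
$$D_h^2\Phi\ge\kappa^2E(Z^pm^2)\ge(D_h\Phi)^2/\Phi .$$

(3) Both $S_h$ and $S_k$ are positive mixtures of kernels $f\otimes f$ with $f(X)=\rho(X_s-y)$. Put $\eta=2-p\in[0,1)$. Then
$$\mathcal B(f\otimes f,f'\otimes f')=\big(\langle ff'\rangle-\eta\langle f\rangle\langle f'\rangle\big)^2+\tfrac12\eta(1-\eta)\langle f\rangle^2\langle f'\rangle^2\ge0 .$$

(4) Chen [8, Theorem 1] proved that if $G$ is a convex function of a standard Gaussian vector with all exponential moments finite, then $\phi(t)=t^{-1}\log Ee^{tG}$, with $\phi(0)=EG$, is convex on $\mathbb R$. For finitely supported $\mathsf Q$ this applies to $G=\log Z$. As $\phi(1)=0$, we get $-\phi(0)\le\phi(p)/(p-1)$. The general case follows by the approximation above. The lower bound is Jensen's inequality. $\square$

We shall use three choices of $\mathsf Q$ on an interval $[s,t]$. Let $M(s,t)$, $\check M(s,t)$ and $\hat M(s,t)$ be the values of $\Phi$ for, respectively, Brownian motion started at a point at time $s$, Brownian motion run backward from a point at time $t$, and a Brownian bridge. Adding a fixed path to every $X$ leaves the covariance unchanged. Hence these moments do not depend on the prescribed endpoints. For a constant profile $v$ we write $M_v(t-s)$ and $\hat M_v(t-s)$; in that case $\check M=M$.

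**Lemma 3.2.**

1. We have $1\le M\le\hat M$ and $1\le\check M\le\hat M$. Both $M$ and $\hat M$ are submultiplicative over adjacent intervals. Moreover $E(Z^\nu_{s,t})^p\le M(s,t)$ for every $\nu$, and $E(Z^\nu_{s,t})^p\ge cM(s,t)$ if $\nu$ has support of diameter at most $L$, where $c$ depends on $L$.
2. If $b=0$ on $[s,s']\subset[0,t]$, then
$$\hat M(0,t)\le\Big(\frac t{s'-s}\Big)^{dp/2}M(0,s)\,\check M(s',t).$$
For every profile, $\hat M(0,t)\le C(1+t)^{dp/2}M(0,t)$.
3. Let $p\le2$ and $a:=d(p-1)/2$. For each of the three path measures on $[0,t]$,
$$\Phi_s\le C\tau^{-a}\hat M(0,s)\hat M(s,t),$$
where $\tau$ equals $s$, $t-s$ and $s(t-s)/t$, respectively.

*Proof.* (1) All assertions except the last follow by conditioning on the position of the path at one time, and using Jensen's inequality and the independence of the noise on disjoint intervals. For the last we may assume $t-s>1$. Set $b=0$ on $[s,s+1]$, which changes the moments by a bounded factor. If $\bar y$ is the mean of $\nu$, then Jensen's inequality gives $\nu*g_1\ge e^{-L^2/2}g_1(\cdot-\bar y)$, and the assertion follows.

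(2) On $[0,s]\cup[s',t]$, the bridge from $0$ to $0$ has density
$$g_{s'-s}(X_{s'}-X_s)/g_t(0)\le\big(t/(s'-s)\big)^{d/2}$$
with respect to independent forward and backward Brownian motions. This proves the first bound. For the second, remove the noise on the last unit interval using Lemma 3.1(1).

(3) Take the prescribed endpoints to be $0$. The measure $\mu(dy)=\int\mathcal E_{0,t}\mathbf 1_{\{X_s\in dy\}}\,d\mathsf Q$ has total mass $Z$ and density $g_\tau(y)Y(y)Y'(y)$. Here $Y(y)$ and $Y'(y)$ are independent, with $p$th moments at most $\hat M(0,s)$ and $\hat M(s,t)$. By (2.2), $Z\ge\mu(Q)$ and Jensen's inequality on each cube,
$$\Phi_s\le CE\sum_QZ^{p-2}\mu(Q)^2\le CE\sum_Q\mu(Q)^p\le C\hat M(0,s)\hat M(s,t)\int g_\tau^p .$$
The last integral is a constant multiple of $\tau^{-a}$. $\square$

**Theorem 3.1.** The limits in Definition 2.1 exist, the first almost surely, and they are non-random and independent of $u^0$. Moreover,
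$$\sigma=-\lim_{n\to\infty}\frac1n\mathbb E\log Z_n,\qquad \gamma(p)=\inf_{t>0}\frac1t\log\max_i\mathbb E_iM(0,t).$$
The function $\gamma$ is convex, continuous and nondecreasing on $[1,\infty)$, with $\gamma(1)=0$.

*Proof.* By Lemma 3.2(1) and the Markov property, $\max_i\mathbb E_iM(0,t)$ is submultiplicative and comparable to $\mathbb EZ_t^p$. This gives the formula for $\gamma$. Its stated properties follow from Hölder's inequality and $0\le\gamma(p)\le\kappa B$.

Put $L(s,t)=E\log Z^0_{s,t}\in[-B(t-s)/2,0]$. Jensen's inequality shows that $E\log Z^\nu_{s,t}\ge L(s,t)$ for every $\nu$, and hence that $L$ is superadditive. By Kingman's theorem, $L(0,n)/n$ converges almost surely and in mean to a constant $-\sigma$.

Given $r$, each $\log Z^\nu_{s,n}$ is a $\sqrt{Bn}$-Lipschitz function of $\xi$, so it has Gaussian concentration on the scale $\sqrt n$. Also $u^0*g_1\le C\sum_wg_1(\cdot-w)$, where $w$ runs over the vertices of a cube containing the support of $u^0$. Integrating out the noise on $[0,1]$ and using concentration, we get
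$$L(0,n)\le E\log Z_n\le E\log Z^{g_1}_{1,n}+C\sqrt n\le L(0,n)+B/2+C\sqrt n .$$
The last step is Jensen's inequality applied to the factor $\mathcal E_{0,1}$. Concentration and the Borel–Cantelli lemma now give $n^{-1}\log Z_n\to-\sigma$ almost surely. Finally, the quadratic variation of $\log Z_t$ grows at rate at most $B$, so its oscillations over unit intervals are negligible. $\square$

## 4 Sample and $p$th Moment Lyapunov Exponents

**Theorem 4.1.** The exponents of Eq. (2.1) satisfy:

1. $0\le\sigma\le\gamma(p)/(p(p-1))$ for every $p>1$;
2. $\sigma>0$ if and only if $\gamma(p_d)>0$.

In particular, there is $b_c\in(0,\infty)$ such that $\sigma_v>0$ if and only if $v>b_c$.

We need two lemmas. The first is a quantitative form, for a switching intensity, of the size-biasing argument in [12, 13], combined with coarse graining as in [9, 16]. Let $\nu_z$ be the uniform law on $z+[0,1)^d$, and put $Y_\ell:=Z^{\nu_0}_{1,1+\ell}$.

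**Lemma 4.1.** There are $c_0,C_0>0$, depending only on $d$, with the following property. If $\ell,K\ge1$ and
$$0<q\le\min_i\mathbb E_i(Y_\ell;\,Y_\ell\ge K),\qquad qK^{2/d}\ge C_0\ell,$$
then $\sigma\ge c_0q/\ell$.

*Proof.* Note that $q\le1$. For a large $A$, put $n=\lceil4A/q\rceil$, $t_k=k(\ell+1)$ and $T=t_n\le10A\ell/q$. Let $\Lambda_z=\sqrt T(z+[0,1)^d)$ for $z\in\mathbb Z^d$. We first show that, given $\eta>0$, suitable choices of $A$ and $C_0$ yield
$$\mathbb E_i(Z^\nu_{0,T})^{1/2}\le\eta \tag{4.1}$$
for all $i$ and all probability measures $\nu$ on $\Lambda_0$.

Put $Y_{k,z}=Z^{\nu_z}_{t_k+1,t_{k+1}}$ and $q_k=E(Y_{k,0};Y_{k,0}\ge K)\in[0,1]$. The variable $q_k$ is a function of the chain, and its conditional mean given the chain up to time $t_k$ is at least $q$. Hence
$$\mathbb E_i\exp\Big\{-\sum_{k<n}q_k\Big\}\le(1-q/2)^n\le e^{-2A}.$$
So $\sum_{k<n}q_k\ge A$ outside an event of probability at most $e^{-A}$. Fix such a path of the chain, and let $k_*$ be the first index with $q_0+\dots+q_{k_*}\ge A$.

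Let $G$ be the event that $Y_{k,z}\ge K$ for some $k\le k_*$ and $|z|_\infty\le A\sqrt T$. A union bound gives
$$P(G)\le(3A\sqrt T)^d\,\frac{A+1}K\le(3A)^d(A+1)(10A/C_0)^{d/2}.$$

Next, let $\tilde P$ have density $\mathcal E_{0,T}(X)$ with respect to the joint law of $\xi$ and an independent Brownian motion $X$ started from $\nu$. Under $\tilde P$, the path $X$ is still Brownian, and the law of $\xi$ is $Z^\nu_{0,T}\,dP$. Let $z_k$ be the coordinatewise integer part of $X_{t_k}$. Given $X$ and $\xi$ up to time $t_k$, the $\tilde P$-probability of $\{Y_{k,z_k}\ge K\}$ equals
$$E\Big(\int g_1(y-x)Z^y_{t_k+1,t_{k+1}}\,dy;\ Y_{k,z}\ge K\Big)\Big|_{x=X_{t_k},\,z=z_k}\ \ge\ c_1q_k,$$
where $c_1=(2\pi e)^{-d/2}$. Therefore
$$\tilde P(G^c)\le e^{-c_1A}+\tilde P\Big(\sup_{t\le T}|X_t-X_0|_\infty>(A-2)\sqrt T\Big).$$
By the Cauchy–Schwarz inequality, $E(Z^\nu_{0,T})^{1/2}\le P(G)^{1/2}+\tilde P(G^c)^{1/2}$. Choosing first $A$ and then $C_0$ large proves (4.1).

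The part of $Z^\nu_{0,T}$ carried by paths ending in $\Lambda_z$ has mean at most $Ce^{-|z|^2/4}$. Its moment of order $1/2$ is thus at most $\min\{\eta,Ce^{-|z|^2/8}\}$. Choose $\eta=\eta(d)$ so that these bounds sum over $z$ to at most $e^{-1}$.

Now let $\mu_t$ be the solution with $\alpha=0$ and initial law $\nu_0$, viewed as a measure. Apply the preceding bound to the normalized restriction of $\mu_{jT}$ to each cube. By the Markov property,
$$\mathbb E\sum_z\mu_{(j+1)T}(\Lambda_z)^{1/2}\le e^{-1}\,\mathbb E\sum_z\mu_{jT}(\Lambda_z)^{1/2}.$$
Hence $\mathbb EZ_{jT}^{1/2}\le e^{-j}$, and so $\sigma\ge2/T\ge q/(5A\ell)$. $\square$

**Lemma 4.2.** Suppose that $\gamma$ is differentiable at $p>1$, and that $0\le\omega<\gamma(p)$. Then there is $k>0$ such that, for all large $\ell$ and $K=e^{k\ell}$,
$$\mathbb E(Y_\ell;\,Y_\ell\ge K)\ge e^{\omega\ell}K^{1-p}.$$

*Proof.* We have $\ell^{-1}\log\mathbb EY_\ell^{p'}\to\gamma(p')$ for all $p'>1$, and $\gamma'(p)>0$. By Chebyshev's inequality, $\ell^{-1}\log Y_\ell\to\gamma'(p)$ in probability under the law weighted by $Y_\ell^p$. Take $k=\gamma'(p)-\delta$ with $\delta>0$ small. Restricting to $K\le Y_\ell\le Ke^{2\delta\ell}$ gives
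$$\mathbb E(Y_\ell;\,Y_\ell\ge K)\ge\tfrac12K^{1-p}e^{-2(p-1)\delta\ell}\,\mathbb EY_\ell^p$$
for large $\ell$, which suffices. $\square$

*Proof of Theorem 4.1.* For (1), apply Lemma 3.1(4) given $r$, and use $\mathbb E\log\Phi\le\log\mathbb E\Phi$. This also proves one direction of (2).

Conversely, let $\gamma(p_d)>0$. Choose $p\in(1,p_d)$ at which $\gamma$ is positive and differentiable. Since $\min_{i,j}\mathbb P_i(r(1)=j)>0$, Lemma 4.2 allows us to take $q=cK^{1-p}$ in Lemma 4.1. Then $qK^{2/d}=ce^{k(p_d-p)\ell}$ exceeds $C_0\ell$ for large $\ell$. Thus $\sigma>0$.

By Lemma 3.1(1), $v\mapsto\gamma_v(p_d)$ is continuous and nondecreasing. It vanishes for small $v$: the second moment is the Brownian expectation of $\exp\{v\int_0^tR_s\,ds\}$, which is bounded in $t$ by Khasminskii's lemma, as $d\ge3$. For large $v$, restrict the paths to a ball so small that $R_s\ge1/2$. Lemma 3.1(1) then gives $\gamma_v(p_d)\ge\kappa v/2-C>0$. This proves the last assertion. $\square$

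## 5 Stabilization and the Switching Rate

We can now state the main result.

**Theorem 5.1.** Suppose that the intensities $b_i$ are not all equal.

1. If $b_{\max}\le b_c$, then $\sigma=0$ for every $\theta>0$.
2. If $\bar b\ge b_c$, then $\sigma>0$ for every $\theta>0$.
3. If $\bar b<b_c<b_{\max}$, then $\sigma>0$ for all sufficiently small $\theta$. For all sufficiently large $\theta$, we have $\sigma=0$, and $Z_t$ is bounded in $L^p$ for some $p>p_d$.
4. If, in case (3), $\Gamma_{ij}=\pi_j$ for all $i\ne j$, then there is $\theta_c\in(0,\infty)$ such that
$$\sigma>0\iff\theta<\theta_c .$$

In particular, the critical rate in case (3) is unique whenever $N=2$, since every irreducible two-state generator is a multiple of one of the form in (4).

**Remark 5.1.** Parts (1)–(3) hold for every irreducible chain, reversible or not. We do not know whether the critical rate is unique for every generator when $N\ge3$.

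The proof uses three lemmas. The first is obtained from a differential inequality of the kind used for percolation in [2]. The use of hypercontractivity to raise the moment above $p_d$ follows [11].

**Lemma 5.1.** For $0\le v<b_c$ there is $p\in(p_d,2)$ such that $\sup_t\hat M_v(t)<\infty$.

*Proof.* Choose $v<v_1<v_2<b_c$, and $p\in(p_d,2)$ with $(p-1)v_2\le(p_d-1)b_c$. Nelson's theorem [22] states that the Ornstein–Uhlenbeck operator with correlation $\varrho$ is a contraction from $L^{p'}$ to $L^p$ when $\varrho^2(p-1)\le p'-1$. With $\varrho^2=v_2/b_c$, this operator maps $Z^0_{0,t}$ at intensity $b_c$ to $Z^0_{0,t}$ at intensity $v_2$. Since $\gamma_{b_c}(p_d)=0$, it follows that $\gamma_{v_2}(p)=0$.

Take a constant intensity $w\in[v_1,v_2]$. Let $\mu_s$ be the solution at time $s$ with $\alpha=0$ and initial law $\delta_0$, and let $Z_s$ here denote its mass. Itô's formula and (2.2) give
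$$0\le M_w'(s)\le CE\sum_QZ_s^{p-2}\mu_s(Q)^2. \tag{5.1}$$
For $T>s$ put $Y_Q=\int_Q\mu_s(dy)Z^y_{s,T}$, and let $E^s$ denote conditional expectation given the noise up to time $s$. By Lemma 3.2(1),
$$E^sY_Q^p\ge c\,\mu_s(Q)^pM_w(T-s),\qquad E^sZ_T^p\le Z_s^pM_w(T-s).$$
Hölder's inequality therefore yields
$$E^s(Z_T^{p-2}Y_Q^2)\ge(E^sY_Q^p)^{2/p}(E^sZ_T^p)^{1-2/p}\ge c\,Z_s^{p-2}\mu_s(Q)^2M_w(T-s).$$
Summing over $Q$, and using (2.3), (5.1) and Lemma 3.1(1), we obtain
$$\partial_wM_w(T)\ge c\int_0^TM_w'(s)M_w(T-s)\,ds. \tag{5.2}$$

For $\delta>0$ set
$$\chi(w)=\int_0^\infty e^{-\delta t}M_w'(t)\,dt=\delta\int_0^\infty e^{-\delta t}M_w(t)\,dt-1 .$$
Since $\gamma_{v_2}(p)=0$ and $\partial_wM_w(t)\le\kappa tM_w(t)$, this is finite and may be differentiated under the integral. By (5.2), $\chi'\ge c\chi^2$ on $[v_1,v_2]$. Hence $\chi(v_1)\le1/(c(v_2-v_1))$. Letting $\delta\downarrow0$ shows that $K:=\sup_tM_{v_1}(t)<\infty$.

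Finally, choose $k\ge2$ with $kv/(k-1)\le v_1$, and split $[0,t]$ into $k$ equal intervals $I_j$. The constant profile $v$ is the average of the profiles $\frac{kv}{k-1}\mathbf 1_{[0,t]\setminus I_j}$. By convexity and Lemma 3.2(2), $\hat M_v(t)\le k^{dp/2}K^2$. $\square$

The next lemma shows that a bound on one sufficiently long interval persists for all time. Put
$$\hat m(t):=\max_i\sup_{s\le t}\mathbb E_i\hat M(0,s).$$

**Lemma 5.2.** Let $p\in(p_d,2]$ and $K\ge1$. There is $T=T(d,\rho,p,B,K)$, independent of the Markov chain, such that $\hat m(T)\le K$ implies $\sup_t\hat m(t)<\infty$.

*Proof.* Here $a=d(p-1)/2>1$. Define $m(t)$ like $\hat m(t)$, taking the larger of the two quantities obtained from $M$ and $\check M$. Thus $m\le\hat m$.

Let $t\le s\le3t/2$. Remove the noise on $[t,s]$, on $[0,s-t]$ and on $[s/3,2s/3]$, respectively. Lemmas 3.1(1) and 3.2 give
$$M(0,s)\le M(0,t)+Ct^{-a}\int_t^s\hat M(0,w)\hat M(w,s)\,dw,$$
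$$\check M(0,s)\le\check M(s-t,s)+Ct^{-a}\int_0^{s-t}\hat M(0,w)\hat M(w,s)\,dw,$$
$$\hat M(0,s)\le3^dM(0,s/3)\check M(2s/3,s)+Ct^{-a}\int_{s/3}^{2s/3}\hat M(0,w)\hat M(w,s)\,dw .$$
In the last integral both intervals have length at most $t$. By the Markov property,
$$\hat m(3t/2)\le\max\big\{\hat m(t),\ 3^dm(t)^2+Ct^{1-a}\hat m(t)^2\big\},$$
$$m(3t/2)\le m(t)+Ct^{1-a}\hat m(3t/2)^2 .$$
Put $K'=3^d(K+1)^2+1$ and $t_n=(3/2)^nT$, with $T$ so large that $CK'^2\sum_nt_n^{1-a}\le1$. Induction gives $\hat m(t_n)\le K'$ and $m(t_n)\le K+CK'^2\sum_{j<n}t_j^{1-a}$ for all $n$. $\square$

The third lemma compares a meeting of two paths at one instant with a meeting that lasts for a fixed time.

**Lemma 5.3.** Let $\mathsf Q$ be Wiener measure, let $b=0$ on $[s-2,s+2]\subset[0,T]$, and fix $\eta>0$. Then, almost surely,
$$\langle R_s\rangle\le C\big\langle\mathbf 1\{|X^1-X^2|\le\eta\text{ on }[s-1,s+1]\}\big\rangle .$$

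*Proof.* Under $\langle\cdot\rangle$, the pair $(X_{s-2},X_{s+2})$ has a law of the form $\mu(dx)g_4(y-x)\phi(y)\,dy$. Given this pair, the path in between is a Brownian bridge. Put $U=X^1_{s-2}-X^2_{s-2}$ and $V=X^1_{s+2}-X^2_{s+2}$.

Let $f$ be the density of $X_s$. Then $\|f\|_{L^2}^2$ is the density of $X^1_s-X^2_s$ at zero, so Young's inequality gives
$$\langle R_s\rangle\le\|R\|_{L^1}\|f\|_{L^2}^2=C\big\langle e^{-|U+V|^2/16}\big\rangle .$$
Exchanging $X^1_{s+2}$ and $X^2_{s+2}$ shows that $\langle F(U,V)\rangle=\langle F(U,-V)e^{-U\cdot V/4}\rangle$ for every $F\ge0$. Consequently the events $\{U\cdot V<0\}$ and $\{U\cdot V>0\}$ contribute equally to $\langle e^{-|U+V|^2/16}\rangle$. By (2.2) with unit cubes in $\mathbb R^{2d}$,
$$\langle R_s\rangle\le C\big\langle e^{-(|U|^2+|V|^2)/16}\big\rangle\le C\big\langle\mathbf 1\{|U|,|V|\le\sqrt d\}\big\rangle .$$
On the last event, the bridge $X^1-X^2$ stays within $\eta$ of zero throughout $[s-1,s+1]$ with conditional probability bounded below. $\square$

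*Proof of Theorem 5.1.* We use Theorem 4.1 throughout. Unless stated otherwise, $p=p_d$ and $\Phi=M(0,T)$.

(1) By monotonicity, $\gamma(p_d)\le\gamma_{b_{\max}}(p_d)=0$.

(2) Fix $\theta$. It is enough to find $\delta>0$ such that
$$\gamma(p_d)\ge\gamma_{\bar b+\delta}(p_d). \tag{5.3}$$
We use a local comparison in the spirit of [1]. Let $T$ be an integer, and condition on $r(0),r(1),\dots,r(T)$. The pieces of $b^r$ on the unit intervals are then independent.

Let $I=[k,k+1]$ with $2\le k\le T-3$. Let $b^0\le b_{\max}+1$ be any profile that equals the conditional mean of $b^r$ on $I$, and put $h=(b^r-b^0)\mathbf 1_I$. We claim that
$$\mathbb E_h\Phi(b^0+h)\ge\Phi(b^0+\delta\mathbf 1_I), \tag{5.4}$$
where $\mathbb E_h$ averages over $h$, and $\delta\in(0,1)$ is independent of $T$, $k$, $b^0$ and the conditioning.

Let $b'$ equal $0$ on $[k-2,k+3]$ and $b^0$ elsewhere. Since $h$ is centred, Taylor's formula and Lemma 3.1(1)–(2) give
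$$\mathbb E_h\Phi(b^0+h)\ge\Phi(b^0)+c\,[\mathbb E_hS_h^2]_{b'} .$$
Whatever its values at the ends of $I$, the chain can spend almost all of $I$ in any prescribed mode with positive probability. As the $b_i$ are not all equal, $\mathbb E_h(\int h)^2$ is bounded below over the finitely many pairs of end values.

Since $R$ is continuous and $R(0)=1$, there is therefore $\eta>0$ such that $\mathbb E_hS_h^2\ge c$ on the event $A=\{|X^1-X^2|\le\eta\text{ on }I\}$. Thus
$$\mathbb E_h\Phi(b^0+h)\ge\Phi(b^0)+c[\mathbf 1_A]_{b'} .$$
On the other hand, Lemmas 3.1(1) and 5.3 give
$$\Phi(b^0+\delta\mathbf 1_I)\le\Phi(b^0)+C\delta\sup_{s\in I}[R_s]_{b'}\le\Phi(b^0)+C\delta[\mathbf 1_A]_{b'} .$$
This proves (5.4) for small $\delta$.

Apply (5.4) to these intervals one after another, and then apply Jensen's inequality to all the remaining randomness of the chain. We obtain
$$\mathbb E\Phi(b^r)\ge\Phi(\bar b+\delta\mathbf 1_{[2,T-2]})\ge cM_{\bar b+\delta}(T),$$
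which proves (5.3).

(3) Restricting to the event that the chain stays in mode $i$ gives
$$\gamma(p_d)\ge\gamma_{b_i}(p_d)-\theta|\Gamma_{ii}|. \tag{5.5}$$
For $b_i>b_c$, the right-hand side is positive when $\theta$ is small.

For large $\theta$, take $p$ from Lemma 5.1 with $v=\bar b$. Put $K=1+\sup_t\hat M_{\bar b}(t)$, and take $T$ from Lemma 5.2. Let $s\le T$, let $\mathsf Q$ be the bridge law on $[0,s]$, and put $h=b^r-\bar b$. Lemma 3.1(1), with comparison to the zero profile, gives
$$|\hat M(0,s)-\hat M_{\bar b}(s)|\le C_T\int|S_h|\,d\mathsf Q^{\otimes2}.$$
Exponential ergodicity of the chain gives $|\mathbb E_ih(w)h(w')|\le Ce^{-c\theta|w-w'|}$. Hence $\mathbb E_iS_h^2\le CT/\theta$ for every pair of paths.

It follows that $\hat m(T)\le K$ for all large $\theta$. By Lemma 5.2, $\sup_t\mathbb EZ_t^p<\infty$, and so $\sigma=0$.

(4) The chain can be constructed by resampling from $\pi$ at the points of a Poisson process of rate $\theta$. We show that $\mathbb E\Phi(b^r)$ is nonincreasing in $\theta$. Similar uses of positive mixed derivatives occur in queueing theory [7].

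The derivative of a Poisson expectation with respect to the rate is the integral over $s\in[0,T]$ of the expected change caused by an extra point at $s$. Let $J$ be the interval between consecutive resampling times that contains $s$, with $0$ and $T$ counted as such times. Let $s$ divide $J$ into $J_-$ and $J_+$. Let $b^{ij}$ equal $b_i$ on $J_-$, $b_j$ on $J_+$, and $b^r$ elsewhere.

The mode on $J$ has law $\pi$ and is independent of the resampling times and the other modes. The expected change is therefore the mean of
$$\sum_{i,j}\pi_i\pi_j\Phi(b^{ij})-\sum_i\pi_i\Phi(b^{ii})=-\frac12\sum_{i,j}\pi_i\pi_j\big\{\Phi(b^{ii})+\Phi(b^{jj})-\Phi(b^{ij})-\Phi(b^{ji})\big\}.$$
Each expression in braces is a mixed second difference in the nonnegative directions $|b_i-b_j|\mathbf 1_{J_\pm}$. It is nonnegative by Lemma 3.1(3), since $p_d\le2$. Thus $\gamma(p_d)$ is nonincreasing in $\theta$.

If the rate is raised from $\theta$ to $\theta'$, then no additional point falls in $[0,T]$ with probability $e^{-(\theta'-\theta)T}$. So $\gamma(p_d)$ decreases by at most $\theta'-\theta$, and is continuous in $\theta$. Together with (3), this proves (4). $\square$

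## 6 Rare Bursts of Noise

Let $N=2$ and $b_1<b_c<b_2$. Suppose that the chain jumps from $1$ to $2$ at rate $\theta\varepsilon$, and from $2$ to $1$ at rate $\theta(1-\varepsilon)$, where $0<\varepsilon<1$. Thus $\pi=(1-\varepsilon,\varepsilon)$. For small $\varepsilon$, Theorem 5.1(4) provides a critical rate $\theta_c(\varepsilon)$. Put
$$\theta_*:=\gamma_{b_2}(1+2/d)>0 .$$

**Theorem 6.1.** Fix $b_1<b_c<b_2$ and $\theta>0$.

1. If $\theta\le\theta_*$, then $\sigma>0$ for every $\varepsilon\in(0,1)$. If $\theta>\theta_*$, then $\sigma=0$ for all sufficiently small $\varepsilon$. In particular,
$$\lim_{\varepsilon\downarrow0}\theta_c(\varepsilon)=\gamma_{b_2}(1+2/d).$$
2. If $\theta<\theta_*$, let $p_\theta\in(1,p_d)$ be the unique solution of $\gamma_{b_2}(p_\theta)=\theta$. Then
$$\lim_{\varepsilon\downarrow0}\frac{\log\sigma}{\log\varepsilon}=\frac2{2-d(p_\theta-1)} .$$
If $\theta=\theta_*$, the limit is $+\infty$.

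**Remark 6.1.** By Theorem 4.1(1), $\gamma_{b_2}$ is positive on $(1,\infty)$, and by convexity it is strictly increasing. So the exponent in (2) increases continuously from $1$ to $\infty$ as $\theta$ runs through $(0,\theta_*)$. Averaging the exponents of the modes, as in [4], would instead give $\sigma=\varepsilon\sigma_{b_2}$ at every rate.

*Proof.* The first assertion of (1) follows from (5.5), because $\theta(1-\varepsilon)<\theta_*$.

*A preliminary bound.* Suppose that $p\in(1,2)$ satisfies
$$\gamma_{b_2}(p)<\theta,\qquad K_1:=\sup_t\hat M_{b_1}(t)<\infty. \tag{6.1}$$
Put $\theta'=\theta(1-\varepsilon)$ and $f(t)=\sup_{s\le t}\mathbb E_1\hat M(0,s)$. By Lemma 3.2(2), $e^{-\theta't}\hat M_{b_2}(t)\le Ce^{-ct}$, uniformly for small $\varepsilon$. Splitting at the first jump and using submultiplicativity gives $\mathbb E_2\hat M(0,s)\le Cf(s)$. Hence
$$\hat m(t)\le C_1f(t), \tag{6.2}$$
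with $C_1$ independent of $t$ and of small $\varepsilon$.

*The case $\theta>\theta_*$.* By Lemma 5.1, Jensen's inequality and the continuity of $\gamma_{b_2}$, some $p>p_d$ satisfies (6.1). Take $T$ from Lemma 5.2 with $K=C_1(K_1+1)$. Starting from mode $1$, the chain jumps before time $T$ with probability at most $\theta\varepsilon T$. So
$$f(T)\le K_1+\theta\varepsilon Te^{\kappa BT}.$$
For small $\varepsilon$, (6.2) gives $\hat m(T)\le K$, and hence $\sigma=0$. This proves (1).

*Upper bound on $\sigma$.* Let $\theta\le\theta_*$, and put $p_\theta=p_d$ if $\theta=\theta_*$. Any $p\in(1,p_\theta)$ satisfies (6.1), and now $a=d(p-1)/2<1$. Splitting at the last jump into mode $2$ gives
$$\mathbb E_1\big(\hat M(0,s);\,r(s)=2\big)\le\theta\varepsilon f(s)\int_0^se^{-\theta'w}\hat M_{b_2}(w)\,dw\le C\varepsilon f(s). \tag{6.3}$$

On $[0,t]$, consider the profile that equals $b^r$ before time $s$ and $b_1$ afterwards. Increase $s$ from $0$ to $t$. By Lemmas 3.1(1) and 3.2(3),
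$$\hat M(0,t)\le K_1+CK_1\int_0^t\big(s^{-a}+(t-s)^{-a}\big)\mathbf 1_{\{r(s)=2\}}\hat M(0,s)\,ds .$$
With (6.3), this gives $f(T)\le K_1+C\varepsilon T^{1-a}f(T)$ for every $T$. Therefore $f(T)\le2K_1$ for $T=c\varepsilon^{-1/(1-a)}$.

By (6.2) and Theorems 3.1 and 4.1(1),
$$\sigma\le\frac{\log(2C_1K_1)}{p(p-1)T}\le C\varepsilon^{1/(1-a)} .$$
Letting $p\uparrow p_\theta$ gives the required lower bound on $\liminf\log\sigma/\log\varepsilon$. This also settles the case $\theta=\theta_*$.

*Lower bound on $\sigma$.* Let $\theta<\theta_*$, and choose $p\in(p_\theta,p_d)$ at which $\gamma_{b_2}$ is differentiable. Apply Lemma 4.2 to the one-mode equation of intensity $b_2$, with $\omega=\theta$.

From either initial state, the chain is in mode $2$ throughout $[1,1+\ell]$ with probability at least $(1-e^{-\theta})\varepsilon e^{-\theta\ell}$. Thus, for all large $K=e^{k\ell}$, we may take
$$q=(1-e^{-\theta})\,\varepsilon K^{1-p}$$
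in Lemma 4.1. Fix $\eta>0$ and choose $K=\varepsilon^{-(1+\eta)/(p_d-p)}$. Then $qK^{2/d}=c\varepsilon^{-\eta}$, while $\ell=O(\log(1/\varepsilon))$. For small $\varepsilon$, Lemma 4.1 therefore gives
$$\sigma\ge\frac{c\,\varepsilon^{1+(1+\eta)(p-1)/(p_d-p)}}{\log(1/\varepsilon)} .$$
As $\eta\downarrow0$ and $p\downarrow p_\theta$, the exponent tends to
$$\frac{p_d-1}{p_d-p_\theta}=\frac2{2-d(p_\theta-1)} .$$
This completes the proof. $\square$

We close with an example showing that the switching rate alone can decide stability.

**Example 6.1.** Let $b_1=0$ and $b_2=v>b_c$, with $\varepsilon v<b_c$. Fix a rate $\theta_0<\theta_c(\varepsilon)$, and let $\sigma^0>0$ be the corresponding value of $\sigma$. If $\alpha\equiv\alpha_0\in(0,\sigma^0)$, then the equation without noise is unstable. At rate $\theta_0$, the mass of the solution of Eq. (2.1) tends to zero exponentially, almost surely. At every rate $\theta\ge\theta_c(\varepsilon)$, it grows with the full exponent $\alpha_0$, although the noise is active for the same fraction of time.

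Alternatively, take $\alpha(1)=-\delta$ and $\alpha(2)=\sigma_v-\delta$, with $0<\delta<\varepsilon\sigma_v$. Each mode on its own is almost surely exponentially stable, with exponent $-\delta$. Yet for every $\theta\ge\theta_c(\varepsilon)$ the hybrid equation has
$$\lambda=\varepsilon\sigma_v-\delta>0 .$$
Neither effect can occur for the spatially constant noise of [4].
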